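\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\nr}[1]{\|#1\|_{\varrho}}
\newcommand{\Gc}{\mathcal{G}_K}
\newcommand{\Gl}{\mathcal{G}^{\rm loc}_K}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\define}{\triangleq}

\begin{document}
\title{\bfseries The Sharp Convergence Rate of Compressed Exact Diffusion with Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

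\begin{abstract}
We determine how fast CED-EF, the compressed exact diffusion method of Alghunaim and Yuan, solves smooth nonconvex stochastic problems with $N$ agents and $\delta$-contractive compressors. Its known transient time is $\cO(N^3/(\delta^4\Delta_\lambda^4))$, where $\Delta_\lambda$ is the spectral gap. With the same algorithm and assumptions, we obtain $\cO(N^3\bar\kappa^2/\delta^2)$, where $\bar\kappa<2/\Delta_\lambda$ is an average over the spectrum of the network. On a ring this lowers $N^{11}/\delta^4$ to $N^5/\delta^2$. Under the Polyak--\L{}ojasiewicz condition, the transient time drops from $\widetilde\cO(N/(\delta^2\Delta_\lambda^2))$ to $\widetilde\cO(N\bar\kappa/\delta)$. If the spectrum has a wide hole, as in clustered networks, weak error feedback can do better still and can remove $\delta$ from the rate altogether. We also prove a nonconvex lower bound that holds on every network and for every choice of parameters that converges on noiseless problems. It matches the upper bound up to absolute constants in the error and in the required width of the hole.
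\end{abstract}

\section{Introduction}
\subsection{Problem setup}
A group of $N\ge2$ agents, linked by a graph, wants to solve
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)\define\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)\define\Ex_{\xi_i\sim\mathcal D_i}[F_i(x;\xi_i)].
\end{equation}
In each iteration, an agent draws one stochastic gradient of its own risk and sends one compressed vector to its neighbors. The local risks may be nonconvex and arbitrarily different from one another.

Centralized stochastic gradient descent with noise variance $\sigma^2$ reaches a mean squared gradient of order $\sigma/\sqrt{NK}$ in $K$ iterations. The \emph{transient time} of a decentralized method is the number of iterations it needs before its error has this order. We ask how the network and the compressor determine this time for the method CED-EF~\cite{cedef}.

\subsection{Related work}
Choco-SGD~\cite{choco1,choco2} handles biased compressors when the gradients are bounded. BEER~\cite{beer} removes this assumption by gradient tracking, at the cost of large batches, and MoTEF~\cite{motef} avoids large batches by adding momentum. A second family builds on exact diffusion~\cite{ed,nids,unified}. It includes CEDAS~\cite{cedas}, analyzed for unbiased compressors, and CED-EF~\cite{cedef}, which accepts biased ones. CED-EF scales the error that it feeds back by a leakage parameter, as EControl~\cite{econtrol} does in the server setting. To our knowledge, the transient time proved by Alghunaim and Yuan~\cite{cedef} is the best published one for~\eqref{problem} with contractive compressors; see Table~\ref{tab}. They give no lower bound.

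Without compression, bounds that involve the whole spectrum are known for decentralized SGD~\cite{vogels,takezawa} and for strongly convex gradient tracking~\cite{acs}. These works motivate our spectral average. Compression adds a difficulty: its errors are biased, and they can be concentrated on the slowest mode of the network.

Methods with inner communication loops form a separate line of work. They reach transient time $\widetilde\cO(N/\Delta_\lambda)$ with exact messages~\cite{lu,yuan22}. They also nearly attain a lower bound of order $\sigma/\sqrt{NK}+1/(\delta K)$ for compression with a server~\cite{huang}. Yang et al.~\cite{yang} recently combined repeated compression with accelerated gossip for online convex learning, and left stochastic optimization open. Our lower bound concerns CED-EF and does not exclude faster methods of that kind.

Our proofs borrow several ideas. The error-corrected centroid and its descent inequality come from~\cite{cedef}, and shifting the dual variable by a gradient comes from~\cite{unified}. Separating fresh noise from accumulated compression error follows~\cite{sk}. The proportional--integral view of decentralized methods appears in~\cite{wangelia}, and small-gain arguments in weighted norms appear in~\cite{diging}.

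\subsection{Contributions}
Below, $\delta$ is the contraction parameter, $\Delta_\lambda$ is the spectral gap, and $\bar\kappa<2/\Delta_\lambda$ is defined in~\eqref{kappa}.
\begin{enumerate}
\item \textbf{Nonconvex convergence.} We strengthen \cite[Theorem~1]{cedef} by enlarging the set of admissible parameters and lowering the bound. The resulting transient time is $\cO(N^3\bar\kappa^2/\delta^2)$. The guarantee also covers the iterates that the agents actually hold.
\item \textbf{P\L{} convergence.} The same parameters give transient time $\widetilde\cO(N\bar\kappa/\delta)$ under the Polyak--\L{}ojasiewicz (P\L) condition.
\item \textbf{The role of leakage.} If two consecutive nonzero eigenvalues of $I-W$ differ by a factor of order $\delta^{-2}$, a small leakage parameter makes the costs of the network and of compression add. On a barbell graph, compression down to $\delta=N^{-1/3}$ then has no effect on the order of the rate.
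\item \textbf{Lower bound.} For $\delta\le1/20$, no convergent choice of the five parameters improves on these nonconvex rates, in the sense of Theorem~\ref{thm:lower}.
\end{enumerate}

\section{The algorithm}
\subsection{Network combination matrix}
The agents combine messages with a matrix $W=[w_{il}]$ that satisfies Assumption~\ref{as:W} below. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. Put $\Delta_\lambda\define1-\lambda_2$, $\underline\Delta_\lambda\define1-\lambda_N<2$, and
\begin{equation}\label{kappa}
\kappa_i\define\frac{\underline\Delta_\lambda}{1-\lambda_i}\quad(2\le i\le N),\qquad \bar\kappa\define\frac1N\sum_{i=2}^N\kappa_i .
\end{equation}
Then $\kappa_2\ge\dots\ge\kappa_N=1$ and $\max\{1/2,\kappa_2/N\}\le\bar\kappa\le\kappa_2$. The number $N\bar\kappa/\underline\Delta_\lambda$ is Kemeny's constant of $W$.

\subsection{CED-EF}
A \emph{tuning} consists of constants $\alpha,\beta,\theta>0$ and $\gamma,\eta\in(0,1]$, where $\eta$ is the leakage parameter. Starting from $\phi_i^0=x^0$ and $y_i^0=e_i^0=0$, agent $i$ runs \cite[Algorithm~1]{cedef}:
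\begin{equation}\label{alg}
\begin{aligned}
x_i^k&=(1-\gamma)\phi_i^k+\gamma\textstyle\sum_l w_{il}\phi_l^k,\\
\hat x_i^k&=x_i^k-\alpha\nabla F_i(x_i^k;\xi_i^k)-y_i^k,\\
q_i^k&=\mathcal C_i(\hat x_i^k-\phi_i^k+\eta e_i^k),\\
e_i^{k+1}&=e_i^k+\hat x_i^k-\phi_i^k-q_i^k,\\
\phi_i^{k+1}&=\phi_i^k+\beta q_i^k,\\
y_i^{k+1}&=y_i^k+\gamma\textstyle\sum_l w_{il}\big[(\phi_i^k+\theta q_i^k)-(\phi_l^k+\theta q_l^k)\big].
\end{aligned}
\end{equation}
Only $q_i^k$ is transmitted, since $\sum_l w_{il}\phi_l^k$ can be updated from the received messages. We describe a tuning through
\begin{equation}\label{gains}
\tau\define\alpha\beta,\qquad b\define\frac{\beta}{\beta+\theta},\qquad p_i\define(\beta+\theta)\gamma(1-\lambda_i).
\end{equation}
Here $\tau$ is the effective stepsize, while $p_i$ and $bp_i$ are the proportional and integral gains on the $i$th eigenvector of $W$. We have $p_1=0$ and $p_i=p_N/\kappa_i$ for $i\ge2$. For any fixed $\gamma$, all values $\tau,p_N>0$ and $b\in(0,1)$ can be realized by choosing $\alpha,\beta,\theta$.

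\section{Convergence result}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\subsection{Main assumptions}
The assumptions are those of~\cite{cedef}. Let $\mathcal F^k$ be generated by all randomness before iteration $k$.
\begin{assumption}[Weight matrix]\label{as:W}
$W$ is symmetric, doubly stochastic and primitive, and $w_{il}=0$ when $i\ne l$ are not neighbors.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:L}
Every $\nabla f_i$ is $L$-Lipschitz, and $f^\star\define\inf f$ is finite.
\end{assumption}
\begin{assumption}[Gradient noise]\label{as:noise}
Given $\mathcal F^k$, the errors $\nu_i^k\define\nabla F_i(x_i^k;\xi_i^k)-\nabla f_i(x_i^k)$ are independent across agents, have mean zero, and have second moment at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Compression]\label{as:C}
For some $\delta\in(0,1]$, we have $\Ex\|\mathcal C_i(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $i$ and $x$. Any randomness in the compressors is independent of the past and of the samples.
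\end{assumption}

\subsection{General nonconvex results}
Fix $F_0>0$ with $f(x^0)-f^\star\le F_0$, and let $\varsigma_0^2\define\frac1N\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2$. Write $v^k\define\frac1N\sum_i(\phi_i^k+\beta e_i^k)$ for the centroid, called $\bar\phi_e^k$ in~\cite{cedef}. We use the two error measures
\[
\Gc\define\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla f(v^k)\|^2,\qquad
\Gl\define\frac1{NK}\sum_{k=0}^{K-1}\sum_{i=1}^N\Ex\|\nabla f(x_i^k)\|^2 .
\]
The first is the one studied in~\cite{cedef}. A tuning is \emph{admissible} if
\begin{subequations}\label{adm}
\begin{gather}
p_N\le\frac1{40},\qquad \frac{p_2}4\le b\le\frac{\eta\delta}{40},\qquad \tau L\le\frac{p_2}{40},\label{adm1}\\
\text{for each $i\ge2$, either}\quad p_i\le\frac{\eta\delta}{40}\ \text{(a slow mode)}\quad\text{or}\quad p_i\ge\frac{40\eta}{\delta}\ \text{(a fast mode)}.\label{adm2}
\end{gather}
\end{subequations}

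\begin{theorem}[Nonconvex convergence]\label{thm:main}
Under Assumptions~\ref{as:W}--\ref{as:C}, every admissible tuning satisfies, for all $K\ge1$,
\begin{equation}\label{main}
\Gc+\Gl\lesssim\frac{F_0}{\tau K}+\frac{\tau L\sigma^2}{N}+\tau^2L^2\sigma^2\Psi+\frac{\tau^2L^2\varsigma_0^2}{bp_2^2K},
\end{equation}
where
\begin{equation}\label{Psi}
\Psi\define\frac1N\sum_{i=2}^N\frac1{p_i}+\frac{1-\delta}{\eta^2\delta}\Big(1+\frac b{p_2}\Big).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the earlier theorem]
The conditions of \cite[Theorem~1]{cedef} imply
\[
p_N<4b,\qquad b\le\frac{\eta\delta}{1440\,\kappa_2\sqrt{1-\delta}},\qquad \tau L\le\frac{p_2}{40}.
\]
For $\delta\le0.98$, such a tuning is admissible and all its modes are slow. It also satisfies $\Psi\le p_2^{-1}+(1-\delta)(\eta\delta)^{-2}+(bp_N)^{-1}$. Each term of~\eqref{main} is therefore at most a constant times its counterpart in~\cite{cedef}, and the term of order $\tau^4$ in that bound has disappeared. The condition $p_N<4b$ forces every mode to oscillate. Our best tunings take $b=p_2$ instead.
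\end{remark}

To state the optimized rate, define for $c>0$
\[
\mathcal J(c)\define\{N\}\cup\{j:\ 2\le j<N,\ \kappa_j\ge c\,\delta^{-2}\kappa_{j+1}\}.
\]
An index $j<N$ in this set marks a \emph{hole} in the spectrum. Put
\begin{equation}\label{MD}
(M_j,D_j)\define\begin{cases}\big(\bar\kappa/\delta,\ \kappa_2/\delta\big),&j=N,\\[1mm]
\big(\bar\kappa+\kappa_{j+1}^2/\delta^3,\ \kappa_2\big),&j<N,\end{cases}
\end{equation}
and
\[
\mathcal B_j(K)\define\sqrt{\frac{LF_0\sigma^2}{NK}}+M_j^{1/3}\Big(\frac{LF_0\sigma}K\Big)^{2/3}+\frac{D_jLF_0}K .
\]

\begin{corollary}[Convergence rate]\label{cor:rate}
Let Assumptions~\ref{as:W}--\ref{as:C} hold and let $j\in\mathcal J(1600)$. Choose $b=p_2$ and
\begin{equation}\label{tuning}
(p_N,\eta)=\Big(\frac\delta{40},\,1\Big)\ \text{ if }j=N,\qquad
(p_N,\eta)=\Big(\frac1{40},\,\frac{\delta}{1600\,\kappa_{j+1}}\Big)\ \text{ if }j<N .
\end{equation}
With the stepsize~\eqref{step},
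\begin{equation}\label{rate}
\Gc+\Gl\lesssim\mathcal B_j(K)+\frac{D_j(LF_0\varsigma_0)^{2/3}}K .
\end{equation}
For $\sigma>0$, the transient time is $K_{\rm tr}\lesssim N^3M_j^2(LF_0+\varsigma_0^2)/\sigma^2$. The choice $j=N$ is available on every network. With $L,F_0,\varsigma_0,\sigma$ fixed, it gives
\begin{equation}\label{Ktr}
K_{\rm tr}=\cO\Big(\frac{N^3\bar\kappa^2}{\delta^2}\Big),\qquad\text{and in particular}\qquad K_{\rm tr}=\cO\Big(\frac{N^3}{\delta^2\Delta_\lambda^2}\Big).
\end{equation}
\end{corollary}
Both results are proved in Appendix~\ref{app:ncvx}.

\begin{remark}[Transient time on common networks]\label{rem:nets}
Let $I-W$ be a multiple of the graph Laplacian. The standard eigenvalue formulas give the following orders.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Network&$\kappa_2$&$\bar\kappa$&Bound of~\cite{cedef}&Bound~\eqref{Ktr}\\\midrule
Ring, line&$N^2$&$N$&$N^{11}/\delta^4$&$N^5/\delta^2$\\
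2D torus&$N$&$\log N$&$N^7/\delta^4$&$N^3\log^2N/\delta^2$\\
3D torus&$N^{2/3}$&$1$&$N^{17/3}/\delta^4$&$N^3/\delta^2$\\
Hypercube&$\log N$&$1$&$N^3\log^4N/\delta^4$&$N^3/\delta^2$\\\bottomrule
\end{tabular}
\end{center}
\end{remark}

\begin{remark}[Clustered networks]\label{rem:barbell}
Join two cliques of $m=N/2$ agents by one edge. The nonzero Laplacian eigenvalues are $m$, with multiplicity $N-3$, and the two roots of $t^2-(m+2)t+2$. With weights as above, $\kappa_2\asymp N^2$, $\kappa_3\asymp1$ and $\bar\kappa\asymp N$. If $\delta\ge N^{-1/3}$ and $N$ is large, then $2\in\mathcal J(1600)$, $M_2\asymp N$ and $D_2\asymp N^2$. The rate~\eqref{rate} then does not depend on $\delta$, and $K_{\rm tr}=\cO(N^5)$. With full error feedback ($\eta=1$) and $\delta\le1/20$, Theorem~\ref{thm:lower} below gives $K_{\rm tr}=\Omega(N^5/\delta^2)$.
\end{remark}

\begin{remark}[Unbiased compressors]
An unbiased compressor with relative variance $C$, divided by $1+C$, satisfies Assumption~\ref{as:C} with $\delta=1/(1+C)$. Thus~\eqref{Ktr} grows as $C^2$ for $C\ge1$. The bounds in~\cite{cedef} and~\cite{cedas} grow as $C^4$ and $C^6$.
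\end{remark}

\subsection{P\L{} condition result}
\begin{assumption}[P\L{} condition]\label{as:PL}
For some $\mu\in(0,L]$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$.
\end{assumption}

\begin{theorem}[P\L{} convergence]\label{thm:pl}
Under Assumptions~\ref{as:W}--\ref{as:PL}, every admissible tuning satisfies
\[
\Ex f(v^K)-f^\star\lesssim\Big(F_0+\frac{\varsigma_0^2}L\Big)\exp\Big(-\frac{\mu\tau K}2\Big)+\frac{\tau L\sigma^2}{\mu N}+\frac{\tau^2L^2\sigma^2\Psi}\mu .
\]
\end{theorem}

\begin{corollary}[P\L{} rate]\label{cor:pl}
Under the same assumptions, with the parameters of Corollary~\ref{cor:rate} and the stepsize~\eqref{steppl},
\[
\Ex f(v^K)-f^\star\lesssim\widetilde\cO\Big(\frac{L\sigma^2}{\mu^2NK}+\frac{L^2\sigma^2M_j}{\mu^3K^2}\Big)+\Big(F_0+\frac{\varsigma_0^2}L\Big)\exp\Big(-\frac{\mu K}{3200LD_j}\Big).
\]
For $\sigma>0$, the first term dominates after $\widetilde\cO(NM_jL/\mu)$ iterations. For $j=N$ and fixed $L/\mu$, this is $\widetilde\cO(N\bar\kappa/\delta)$.
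\end{corollary}
The proofs are in Appendix~\ref{app:pl}.

\subsection{Lower bound}
Fix $W$, $L$ and $\delta$, and let $\bar\phi^k\define\frac1N\sum_i\phi_i^k$. We call a tuning \emph{convergent} if, on every problem that satisfies Assumptions~\ref{as:L}--\ref{as:C} with exact gradients and deterministic compressors,
\begin{equation}\label{conv}
\lim_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\Big(\|\nabla f(\bar\phi^k)\|^2+\sum_{i=1}^N\|\phi_i^k-\bar\phi^k\|^2\Big)=0 .
\end{equation}
This asks only for stationarity and consensus on average, at any speed. Admissible tunings are convergent (Appendix~\ref{app:ncvx}).

\begin{theorem}[Lower bound for CED-EF]\label{thm:lower}
Let $W$ be any matrix satisfying Assumption~\ref{as:W}, and let $\delta\le1/20$ and $L>0$. For every convergent tuning there is an index $j\in\mathcal J(1/25)$, with $j=N$ if $\eta\ge20\delta$, such that for all $F_0,\sigma>0$ and $K\ge1$,
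\[
\sup\,\Gl\gtrsim\min\{LF_0,\ \mathcal B_j(K)\}.
\]
The supremum is over problems of any dimension that satisfy Assumptions~\ref{as:L}--\ref{as:C} with identical local risks, deterministic compressors and $f(x^0)-f^\star\le F_0$. The same bound holds for $\Gc$ with $M_j$ replaced by $1/\delta$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The constants are absolute, so the theorem also covers tunings selected with knowledge of $K$.

\begin{remark}[Sharpness]
Suppose that $\varsigma_0^2\lesssim LF_0$ and that the bounds are below the trivial level $LF_0$. The best worst-case value of $\Gl$ over convergent tunings then lies between constant multiples of $\min_{j\in\mathcal J(1/25)}\mathcal B_j(K)$ and $\min_{j\in\mathcal J(1600)}\mathcal B_j(K)$. It is of order exactly $\mathcal B_N(K)$ on every network if $\eta=1$ is prescribed. The same holds with $\eta$ free whenever $\mathcal J(1/25)=\{N\}$. This covers the networks of Remark~\ref{rem:nets}, whose consecutive nonzero Laplacian eigenvalues differ by a factor of at most $4$. In these cases
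\[
K_{\rm tr}=\Theta(N^3\bar\kappa^2/\delta^2).
\]
For $\Gc$, the corresponding lower bound is $\Omega((N^3+N\kappa_2^2)/\delta^2)$. It matches every row of Remark~\ref{rem:nets}, except for the factor $\log^2N$ on the 2D torus. We do not claim sharpness for the $\varsigma_0$ term, for the P\L{} rate, or for a particular compressor such as Top-$c$.
\end{remark}

\begin{table}[t]
\centering
\caption{Transient times with fixed problem constants and logarithms omitted. The first four rows are as reported in~\cite{cedef}; SC means strongly convex. On every network $\bar\kappa<2/\Delta_\lambda$.}\label{tab}
\smallskip
\begin{tabular}{lccl}
\toprule
Method&Nonconvex&P\L{} or SC&Comments\\\midrule
Choco-SGD~\cite{choco1,choco2}&$N^3/(\delta^4\Delta_\lambda^8)$&$N/(\delta^2\Delta_\lambda^4)$ (SC)&bounded gradients\\
MoTEF~\cite{motef}&$N^3/(\delta^4\Delta_\lambda^{10})$&$N/(\delta^2\Delta_\lambda^5)$&two messages\\
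CEDAS~\cite{cedas}&$N^3C^6/\Delta_\lambda^4$&$NC^3/\Delta_\lambda^2$ (SC)&unbiased compressors\\
CED-EF~\cite{cedef}&$N^3/(\delta^4\Delta_\lambda^4)$&$N/(\delta^2\Delta_\lambda^2)$&\\\midrule
CED-EF, this work&$N^3\bar\kappa^2/\delta^2$&$N\bar\kappa/\delta$&every network\\
CED-EF, this work&$N^3(\bar\kappa+\kappa_{j+1}^2/\delta^3)^2$&$N(\bar\kappa+\kappa_{j+1}^2/\delta^3)$&hole at $j$\\\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Convergence analysis preliminaries}
We write CED-EF as a linear system driven by gradient noise, gradient mismatch and compression residuals. Each input is then bounded separately along each eigenvector of $W$.

\subsection{Compact form}
Bold letters stack the vectors of the $N$ agents, and a bar denotes their average. Let $\mathbf W\define W\otimes I_n$ and $\nabla\mathbf f(\mathbf x)\define\mathrm{col}\{\nabla f_i(x_i)\}$. Define
\begin{gather*}
\mathbf A\define(\beta+\theta)\gamma(\mathbf I-\mathbf W),\qquad \beps^k\define\beta\mathbf e^k,\qquad \tilde{\mathbf y}^k\define\beta\mathbf y^k-\theta\gamma(\mathbf I-\mathbf W)\bphi^k,\\
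\mathbf s^k\define\beta(\hat{\mathbf x}^k-\bphi^k),\qquad \mathbf u^k\define\mathbf s^k+\eta\beps^k,\qquad \mathbf r^k\define\mathbf u^k-(\bphi^{k+1}-\bphi^k).
\end{gather*}
Up to the factor $\beta$, the vector $\mathbf u^k$ is the input of the compressors and $\mathbf r^k$ is their residual. By induction, all iterates have finite second moments.

\begin{lemma}[Proportional--integral form]\label{lem:PI}
We have $\tilde{\mathbf y}^0=\beps^0=0$ and
\begin{subequations}\label{PI}
\begin{align}
\mathbf s^k&=-\mathbf A\bphi^k-\tilde{\mathbf y}^k-\tau\nabla\mathbf f(\mathbf x^k)-\tau\bnu^k,\label{PIs}\\
\tilde{\mathbf y}^{k+1}&=\tilde{\mathbf y}^k+b\mathbf A\bphi^k,\label{PIy}\\
\beps^{k+1}&=\beps^k+\mathbf s^k-(\bphi^{k+1}-\bphi^k)=(1-\eta)\beps^k+\mathbf r^k,\label{PIe}\\
\Ex\|\mathbf r^k\|^2&\le(1-\delta)\Ex\|\mathbf u^k\|^2 .\label{PIr}
\end{align}
\end{subequations}
With $g^k\define\frac1N\sum_i\nabla f_i(x_i^k)$, the centroid satisfies
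\begin{equation}\label{centroid}
v^{k+1}=v^k-\tau g^k-\tau\bar\nu^k .
\end{equation}
\end{lemma}
\begin{proof}
Equation~\eqref{PIs} follows from $\mathbf x^k-\bphi^k=-\gamma(\mathbf I-\mathbf W)\bphi^k$. Since $\beta\mathbf q^k=\bphi^{k+1}-\bphi^k$, the dual update reads
\[
\beta\mathbf y^{k+1}=\beta\mathbf y^k+\beta\gamma(\mathbf I-\mathbf W)\bphi^k+\theta\gamma(\mathbf I-\mathbf W)(\bphi^{k+1}-\bphi^k),
\]
which is~\eqref{PIy}. The error update gives~\eqref{PIe}. Conditioning on $\mathcal F^k$ and the current samples, Assumption~\ref{as:C} gives~\eqref{PIr}. Finally, $\mathbf A\bphi^k$ and $\tilde{\mathbf y}^k$ have zero average, so averaging~\eqref{PIs} and~\eqref{PIe} gives~\eqref{centroid}.
\end{proof}

\subsection{Weighted norms and filters}
From here through Appendix~\ref{app:pl}, the tuning is admissible. By~\eqref{adm1}, $p_2\le\eta\delta/10$, so mode $2$ is slow. Fix $K$ and a number $\varrho$ with
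\begin{equation}\label{eps}
0\le\epsilon\define1-\varrho\le\frac{p_2}{160};\qquad\text{then}\qquad\epsilon\le\frac{\eta\delta}{6400}.
\end{equation}
Let $Q=[Q_{li}]$ be an orthogonal matrix whose $i$th column is an eigenvector of $W$ for $\lambda_i$, with first column $\one/\sqrt N$. The $i$th \emph{mode} of a stacked vector $\mathbf a$ is $a_{[i]}\define\sum_lQ_{li}a_l$. For random sequences $a^k\in\R^n$ and $\mathbf a^k\in\R^{Nn}$, set
\[
\nr{a}^2\define\sum_{k<K}\varrho^{-2k}\Ex\|a^k\|^2,\qquad
\nr{\mathbf a}^2\define\frac1N\sum_{i=1}^N\nr{a_i}^2=\frac1N\sum_{i=1}^N\nr{a_{[i]}}^2 .
\]
Also put $\Sigma^2\define\sigma^2\sum_{k<K}\varrho^{-2k}$.

We identify a sequence with the series $\sum_{k\ge0}a^kz^{-k}$ and write $\zeta\define z-1$. A proper rational function $H(z)=\sum_{l\ge0}H_lz^{-l}$ acts on sequences by causal convolution. If its poles lie in $|z|<\varrho$, let $\|H\|_\infty$ and $\|H\|_2$ be the maximum and the root mean square of $|H|$ on the circle $|z|=\varrho$. Then
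\begin{equation}\label{filters}
\nr{Ha}\le\|H\|_\infty\nr a,\qquad \nr{H\nu_{[i]}}\le\|H\|_2\Sigma,\qquad \nr{Ha^0}\le\|H\|_2\|a^0\|,
\end{equation}
where a deterministic vector $a^0$ stands for the sequence $(a^0,0,0,\dots)$. The first inequality is Parseval's identity, applied on each sample path to the input truncated at time $K$. The other two use $\|H\|_2^2=\sum_l\varrho^{-2l}|H_l|^2\ge\sum_l|H_l|^2$. For the second, note that $\nu_{[i]}^k$ is a martingale difference sequence with $\Ex\|\nu_{[i]}^k\|^2\le\sum_lQ_{li}^2\sigma^2=\sigma^2$.

\subsection{Average deviation}
We center the dual variable at a moving average of the centroid. This is what removes the term of order $\tau^4$. Let $\tilde v^0=x^0$ and $\tilde v^{k+1}=\tilde v^k+\frac{p_2}5(v^k-\tilde v^k)$, and define
\begin{gather*}
\mathbf d^k\define\tilde{\mathbf y}^k+\tau\nabla\mathbf f(\one\otimes\tilde v^k),\qquad
\mathbf m^k\define\nabla\mathbf f(\mathbf x^k)-\nabla\mathbf f(\one\otimes\tilde v^k),\\
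\mathbf h^k\define\tau\nabla\mathbf f(\one\otimes\tilde v^{k+1})-\tau\nabla\mathbf f(\one\otimes\tilde v^k).
\end{gather*}
The quantities to be controlled are
\[
Z\define\nr{\bphi-\one\otimes\bar\phi}+\nr{\beps},\qquad Y\define\nr{v-\tilde v},\qquad G\define\nr g .
\]
We have $\mathbf x-\one\otimes v=((1-\gamma)\mathbf I+\gamma\mathbf W)(\bphi-\one\otimes\bar\phi)-\one\otimes\bar\varepsilon$. Together with smoothness, this gives
\begin{equation}\label{inputs}
\nr{\mathbf x-\one\otimes v}\le Z,\quad \nr{\mathbf m}\le L(Z+Y),\quad \nr{\mathbf h}\le\frac{\tau Lp_2}5Y,\quad \frac1N\sum_{i\ge2}\|d_{[i]}^0\|^2=\tau^2\varsigma_0^2 .
\end{equation}

\begin{lemma}[Mode equations]\label{lem:modes}
Fix $i\ge2$, omit the subscript $[i]$, and write
\[
p=p_i,\qquad\chi\define\zeta^2+p\zeta+bp,\qquad S\define\frac{\zeta^3}{(\zeta+\eta)\chi}.
\]
Then $\varepsilon=r/(\zeta+\eta)$ and
\begin{align}
\phi&=-\frac{\tau\zeta}\chi(m+\nu)-\frac1\chi(h+zd^0)-\frac{\zeta^2}\chi\varepsilon,\label{modephi}\\
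u&=\underbrace{(1-S)r-\frac{\tau\zeta^2}\chi\nu}_{\define\,u^{\rm I}}\ \underbrace{-\,\frac{\tau\zeta^2}\chi m-\frac\zeta\chi(h+zd^0)}_{\define\,u^{\rm II}} .\label{modeu}
\end{align}
In mode $1$, we also have $\varepsilon=r/(\zeta+\eta)$, and $u=u^{\rm I}+u^{\rm II}$ with $u^{\rm I}\define\eta\varepsilon-\tau\nu$ and $u^{\rm II}\define-\tau\sqrt Ng$.
\end{lemma}
\begin{proof}
For $i\ge2$ we have $\phi^0=\varepsilon^0=0$. Thus~\eqref{PI} gives $(\zeta+\eta)\varepsilon=r$ and
\[
(\zeta+p)\phi=-d-\tau(m+\nu)-\zeta\varepsilon,\qquad \zeta d=bp\,\phi+h+zd^0 .
\]
Eliminating $d$ yields~\eqref{modephi}, and $u=r+\zeta\phi$ yields~\eqref{modeu}. Mode $1$ follows by averaging~\eqref{PIs} and~\eqref{PIe}.
\end{proof}

\section{Intermediate lemmas}
\subsection{Filter estimates}
\begin{lemma}[Gains of a mode]\label{lem:gain}
Let $i\ge2$, $p=p_i$ and $\Gamma_i\define\sqrt{1+b/p}$. The zeros of $\chi$ lie in $|z|<\varrho$, and
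\[
\Big\|\frac\zeta\chi\Big\|_\infty\le\frac6{5p},\quad
\Big\|\frac{\zeta^2}\chi\Big\|_\infty\le\frac65\Gamma_i,\quad
\Big\|\frac1\chi\Big\|_\infty\le\frac6{p_2^2},\quad
\Big\|\frac\zeta\chi\Big\|_2^2\le\frac1p,\quad
\Big\|\frac1\chi\Big\|_2^2\le\frac1{bp^2}.
\]
\end{lemma}
\begin{proof}
Put $a=(1-b)p$, so that $\chi(z)=z^2-(2-p)z+1-a$, and recall that $p,b\le1/40$. Since $|1-a|<1$, $\chi(1)>0$ and $\chi(-1)>0$, both zeros lie in the open unit disc.

\emph{The unit circle.} Let $|z_0|=1$, $\zeta_0=z_0-1$, $y=|\zeta_0|$, $T=y^2-bp$ and $U=\sqrt{T^2+p^2y^2}$. We have $\chi(z_0)/z_0=-T+a(1-\bar z_0)$ and $\Re(1-\bar z_0)=y^2/2$. Hence
\[
|\chi(z_0)|^2=T^2-ay^2T+a^2y^2 .
\]
If $T>0$, then $y>\sqrt{bp}$, and so
\[
ay^2T=aT^2+abpT\le aT^2+\sqrt{bp}\,ayT\le\tfrac3{80}(T^2+a^2y^2).
\]
The outer inequality is trivial if $T\le0$. As $a\ge0.975p$, we get $|\chi(z_0)|\ge0.95U$. Next, $\max\{y^2,bp\}\le|T|+y\sqrt{bp}$. The Cauchy--Schwarz inequality gives
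\begin{equation}\label{Ubounds}
py\le U,\qquad\max\{y^2,bp\}\le\Gamma_iU .
\end{equation}
Since $b\ge p_2/4$ and $p\ge p_2$, we have $\Gamma_i/b\le\sqrt{20}/p_2$. Therefore $pp_2\le\sqrt{20}\,U$.

\emph{The annulus.} Let $z=tz_0$ with $\varrho\le t\le1$, so that $|\zeta-\zeta_0|\le\epsilon\le p_2/160$. The bounds above give
\[
p|\zeta-\zeta_0|\le U/35,\qquad|\zeta^2-\zeta_0^2|\le2\epsilon y+\epsilon^2\le U/70 .
\]
Thus $|\chi(z)|\ge|\chi(z_0)|-0.05U\ge0.9\max\{U,|\chi(z_0)|\}>0$, which locates the zeros. Also $p|\zeta|\le1.03U$, $|\zeta|^2\le1.02\Gamma_iU$ and $p_2^2\le\sqrt{20}\,U$. These prove the three $\|\cdot\|_\infty$ bounds.

\emph{Mean squares.} Let $R_0$ and $R_1$ be the averages of $|\chi(z_0)|^{-2}$ and $\Re(z_0)|\chi(z_0)|^{-2}$ over the unit circle. They are the autocovariances at lags $0$ and $1$ of the stationary process $X_k=c_1X_{k-1}+c_2X_{k-2}+(\text{unit white noise})$, with $c_1=2-p$ and $c_2=a-1$. The Yule--Walker equations give $R_1=c_1R_0/(1-c_2)$ and
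\[
R_0=\frac{1-c_2}{(1+c_2)((1-c_2)^2-c_1^2)}=\frac{2-a}{abp(4-p-a)}\le\frac{0.52}{bp^2}.
\]
The average of $|\zeta_0/\chi(z_0)|^2$ is $2(R_0-R_1)=2/(a(4-p-a))\le0.52/p$. Now use $|\chi(\varrho z_0)|\ge0.9|\chi(z_0)|$, $|\zeta|\le y+\epsilon$ and $\epsilon\le\sqrt{bp}/80$. We obtain $\|1/\chi\|_2\le\sqrt{R_0}/0.9$ and $\|\zeta/\chi\|_2\le\frac{81}{80}\sqrt{0.52/p}/0.9$, which imply the last two claims.
\end{proof}

\begin{lemma}[Fast modes]\label{lem:fast}
In a fast mode, on the circle $|z|=\varrho$,
\[
|1-S|^2+\tfrac12|S|^2\le1+\delta/8\qquad\text{and}\qquad|\zeta|^2\le\tfrac{10}9|\zeta+\eta|^2 .
\]
\end{lemma}
\begin{proof}
Both claims are clear if $\zeta=0$. Otherwise let $\omega=1/\zeta$. The equation $|1+\omega|=\varrho|\omega|$ and~\eqref{eps} give
\[
2\Re\omega=-1-(1-\varrho^2)|\omega|^2\ge-1-\frac{\eta}{3200}|\omega|^2 .
\]
Since $\eta\le\delta p/40\le1/1600$, it follows that $|1+\eta\omega|^2\ge0.9(1+\eta^2|\omega|^2)$. This proves the second claim. Next, let
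\[
\Lambda\define\frac1S=(1+\eta\omega)\frac\chi{\zeta^2}=1+(p+\eta)\omega+p(\eta+b)\omega^2+\eta bp\,\omega^3 .
\]
Lemma~\ref{lem:gain} gives $|\chi/\zeta^2|\ge\frac56p|\omega|$, so $|\Lambda|^2\ge\frac58p^2|\omega|^2(1+\eta^2|\omega|^2)$. Using $b\le\eta/40$ and $\eta\le p\le1/40$,
\begin{align*}
2\Re\Lambda&\ge2-(p+\eta)-2.1\,p\eta|\omega|^2-0.05\,p\eta^2|\omega|^3\\
&\ge\tfrac32-3p\eta|\omega|^2(1+\eta^2|\omega|^2)\ \ge\ \tfrac32-\frac{5\eta}p|\Lambda|^2\ \ge\ \tfrac32-\frac\delta8|\Lambda|^2 .
\end{align*}
The first claim follows because $|1-S|^2+\frac12|S|^2=1+(\frac32-2\Re\Lambda)/|\Lambda|^2$.
\end{proof}

\subsection{Intermediate bounds}
The first bound is the descent inequality of~\cite{cedef}.
\begin{lemma}[Centroid descent]\label{lem:descent}
For every $k$,
\[
\Ex f(v^{k+1})\le\Ex f(v^k)-\frac\tau2\Ex\|\nabla f(v^k)\|^2-\frac\tau4\Ex\|g^k\|^2+\frac{\tau L^2}{2N}\Ex\|\mathbf x^k-\one\otimes v^k\|^2+\frac{\tau^2L\sigma^2}{2N}.
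\]
\end{lemma}
\begin{proof}
By~\eqref{centroid} and smoothness, the conditional expectation of $f(v^{k+1})-f(v^k)$ is at most
\[
-\tau\langle\nabla f(v^k),g^k\rangle+\tfrac12\tau^2L(\|g^k\|^2+\sigma^2/N).
\]
Expand the inner product by polarization. Then use $\|g^k-\nabla f(v^k)\|^2\le\frac{L^2}N\|\mathbf x^k-\one\otimes v^k\|^2$ and $\tau L\le\frac12$.
\end{proof}

The next lemma is the main step. It shows that a residual returns to the compressor with gain $1+\cO(\delta)$ in every mode, whatever the spectral gap. Write $\Gamma\define\Gamma_2=\max_i\Gamma_i$.

\begin{lemma}[Error-feedback bound]\label{lem:ef}
We have
\[
\nr\beps\le\frac{5\sqrt{1-\delta}}{\eta\delta}\Big(\frac65\Gamma\tau L(Z+2Y)+\tau G+\frac{\tau\varsigma_0}{\sqrt{p_2}}+\sqrt\delta\,\tau\Sigma\Big).
\]
\end{lemma}
\begin{proof}
In every mode, \eqref{filters} and~\eqref{eps} give
\begin{equation}\label{er}
\nr\varepsilon\le\frac{\nr r}{\eta-\epsilon}\le\frac{1+\delta/6000}\eta\nr r .
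\end{equation}
We first prove that, in every mode,
\begin{equation}\label{key}
\nr{u^{\rm I}}^2\le(1+\delta/2)\nr r^2+4\tau^2\Sigma^2 .
\end{equation}
We will use $(s+t)^2\le(1+\delta/8)s^2+(9/\delta)t^2$.

\emph{Slow modes and mode $1$.} For a slow mode, let $V=p(\zeta+b)/\chi=1-\zeta^2/\chi$. For mode $1$, let $V=0$. In both cases
\[
u^{\rm I}=(\eta+\zeta V)\varepsilon+\tau V\nu-\tau\nu .
\]
The filter $V$ is strictly proper and $\zeta V$ is proper. Hence the first two terms at time $k$ are $\mathcal F^k$-measurable, and so they are orthogonal to $\nu^k$. By Lemma~\ref{lem:gain}, $p\Gamma_i\le p+b/2$ and $p,b\le\eta\delta/40$,
\[
\|\zeta V\|_\infty\le\tfrac65(p\Gamma_i+b)\le0.075\,\eta\delta,\qquad\|V\|_2^2\le(\sqrt p+\sqrt b)^2\le\delta/10 .
\]
With~\eqref{er}, this gives
\[
\nr{u^{\rm I}}^2\le(1+\delta/8)(1+0.08\delta)^2\nr r^2+0.9\tau^2\Sigma^2+\tau^2\Sigma^2,
\]
which implies~\eqref{key}.

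\emph{Fast modes.} Now let $V=\eta\zeta^2/((\zeta+\eta)\chi)$, so that $\zeta^2/\chi=S+V$ and
\[
u^{\rm I}=\big[(1-S)r-\tau S\nu\big]-\tau V\nu .
\]
Lemmas~\ref{lem:gain} and~\ref{lem:fast} give $\|V\|_2^2\le10\eta^2/(9p)\le\delta/10$. For complex vectors $a,a'$ and $|z|=\varrho$, Lemma~\ref{lem:fast} and the Cauchy--Schwarz inequality give
\[
\|(1-S)a+Sa'\|^2\le(1+\delta/8)(\|a\|^2+2\|a'\|^2).
\]
Apply this to the transforms of $r$ and $-\tau\nu$, truncated at time $K$, and use Parseval's identity on each sample path. The result is
\[
\nr{u^{\rm I}}^2\le(1+\delta/8)^2(\nr r^2+2\tau^2\Sigma^2)+0.9\tau^2\Sigma^2,
\]
which again implies~\eqref{key}.

\emph{Closing the loop.} Average~\eqref{key} over the modes and use~\eqref{PIr}:
\[
\nr{\mathbf r}^2\le(1-\delta)\Big[\Big(1+\frac\delta4\Big)\Big(\Big(1+\frac\delta2\Big)\nr{\mathbf r}^2+4\tau^2\Sigma^2\Big)+\frac5\delta\nr{\mathbf u^{\rm II}}^2\Big].
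\]
Since $(1-\delta)(1+\delta/4)(1+\delta/2)\le1-\delta/4$, we get
\[
\nr{\mathbf r}^2\le\frac{20(1-\delta)}{\delta^2}\big(\nr{\mathbf u^{\rm II}}^2+\delta\tau^2\Sigma^2\big).
\]
Finally, Lemmas~\ref{lem:modes} and~\ref{lem:gain} with~\eqref{filters} and~\eqref{inputs} give
\[
\nr{\mathbf u^{\rm II}}\le\frac65\Gamma\tau L(Z+Y)+\frac6{25}\tau LY+\frac{\tau\varsigma_0}{\sqrt{p_2}}+\tau G .
\]
Combining the last two displays with~\eqref{er} proves the lemma.
\end{proof}

\begin{lemma}[Average deviation bound]\label{lem:dev}
There is an absolute constant $C_0$ such that
\[
L^2Z^2\le\frac{G^2}{200}+C_0\Xi,\qquad\text{where}\quad\Xi\define\Big(\frac{\tau L}N+\tau^2L^2\Psi\Big)\Sigma^2+\frac{\tau^2L^2\varsigma_0^2}{bp_2^2}.
\]
\end{lemma}
\begin{proof}
Let $\rho\define\tau L/p_2\le1/40$. Apply Lemma~\ref{lem:gain}, \eqref{filters} and~\eqref{inputs} to~\eqref{modephi}, and add $\nr\beps$ to both sides:
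\[
Z\le\frac65\rho(Z+2Y)+\frac{11}5\Gamma\nr\beps+\tau\Sigma\Big(\frac1N\sum_{i\ge2}\frac1{p_i}\Big)^{1/2}+\frac{\tau\varsigma_0}{p_2\sqrt b}.
\]
Because $\Gamma^2p_2=p_2+b\le\eta\delta/20$, we have
\[
\frac{\Gamma\tau L}{\eta\delta}\le\frac{\Gamma^2\tau L}{\eta\delta}\le\frac\rho{20},\qquad\frac{\Gamma}{\eta\delta\sqrt{p_2}}\le\frac1{20p_2\sqrt b}.
\]
Substituting Lemma~\ref{lem:ef} therefore gives
\begin{equation}\label{LZ}
LZ\le2\rho(LZ+2LY)+\rho G+12\tau L\Sigma\sqrt\Psi+\frac{2\tau L\varsigma_0}{p_2\sqrt b}.
\end{equation}
By~\eqref{centroid}, $v-\tilde v=-\tau H(g+\nu_{[1]}/\sqrt N)$ with $H=1/(\zeta+p_2/5)$. This filter has $\|H\|_\infty=1/(p_2/5-\epsilon)\le6/p_2$ and $\|H\|_2^2=1/(\varrho^2-(1-p_2/5)^2)\le6/p_2$. Hence
\[
LY\le6\rho G+\Sigma\sqrt{6\rho\tau L/N}.
\]
Inserting this into~\eqref{LZ} gives $0.95LZ\le0.04G+15\sqrt\Xi$. Squaring proves the lemma.
\end{proof}

\section{Nonconvex proof}\label{app:ncvx}
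\subsection{Proof of Theorem~\ref{thm:main}}
Take $\varrho=1$, so that $\Sigma^2=K\sigma^2$. Sum Lemma~\ref{lem:descent} over $k<K$ and use~\eqref{inputs}:
\[
\frac K2\Gc+\frac14G^2\le\frac{F_0}\tau+\frac12L^2Z^2+\frac{\tau L\Sigma^2}{2N}.
\]
By Lemma~\ref{lem:dev}, this implies $K\Gc+G^2\lesssim F_0/\tau+\Xi$. A second use of that lemma gives $L^2Z^2\lesssim F_0/\tau+\Xi$. Smoothness gives $K\Gl\le2K\Gc+2L^2Z^2$. Dividing by $K$ proves~\eqref{main}. \qed

\medskip
When $\sigma=0$, the argument bounds $K\Gc$ and $Z$ uniformly in $K$. Since $\bar\phi^k=v^k-\bar\varepsilon^k$, every admissible tuning satisfies~\eqref{conv}.

\subsection{Proof of Corollary~\ref{cor:rate}}
If $j=N$, all modes are slow. If $j<N$, then $p_{j+1}=40\eta/\delta$ and $p_j\le\delta^2p_{j+1}/1600=\eta\delta/40$. In both cases $b=p_2=1/(40D_j)$, and the tuning is admissible whenever $\tau\le1/(1600LD_j)$. Moreover, \eqref{Psi} and $\bar\kappa\ge1/2$ give $\Psi\lesssim M_j$. Balancing terms as in~\cite{kolunified}, choose
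\begin{equation}\label{step}
\tau=\min\Big\{\Big(\frac{NF_0}{L\sigma^2K}\Big)^{1/2},\ \Big(\frac{F_0}{L^2\sigma^2M_jK}\Big)^{1/3},\ \frac1{D_j}\Big(\frac{F_0}{L^2\varsigma_0^2}\Big)^{1/3},\ \frac1{1600LD_j}\Big\},
\end{equation}
omitting any entry whose denominator is zero. Each of the last three terms of~\eqref{main} is then $\lesssim F_0/(\tau K)$. Bounding $1/\tau$ by the sum of the reciprocals of the entries gives~\eqref{rate}.

The second term of $\mathcal B_j(K)$ is at most the first once $K\ge N^3M_j^2LF_0/\sigma^2$. The same is true of the two terms of order $1/K$ in~\eqref{rate} once $K\ge ND_j^2(LF_0+\varsigma_0^2)/\sigma^2$. The bound on $K_{\rm tr}$ follows because $D_j\le NM_j$. \qed

\section{P\L{} convergence proof}\label{app:pl}
\subsection{Proof of Theorem~\ref{thm:pl}}
Take $\varrho=1-\mu\tau/4$. It satisfies~\eqref{eps} because $\mu\tau\le p_2/40$, and $\varrho^2\ge1-\mu\tau$. Let $a_k\define\Ex f(v^k)-f^\star$. Assumption~\ref{as:PL} gives $a_k-\frac\tau2\Ex\|\nabla f(v^k)\|^2\le\varrho^2a_k$. Use this in Lemma~\ref{lem:descent}, multiply by $\varrho^{-2k}$, and sum over $k<K$. With Lemma~\ref{lem:dev}, we obtain
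\[
\varrho^{2-2K}a_K\le\varrho^2F_0-\frac\tau4G^2+\frac\tau2L^2Z^2+\frac{\tau^2L\Sigma^2}{2N}\le F_0+(C_0+1)\tau\Xi .
\]
The theorem now follows from $\varrho^{2K-2}\lesssim\exp(-\mu\tau K/2)$, from $\varrho^{2K-2}\Sigma^2\le4\sigma^2/(\mu\tau)$, and from $\tau^3L^3\le bp_2^2$. \qed

\subsection{Proof of Corollary~\ref{cor:pl}}
Choose
\begin{equation}\label{steppl}
\tau=\min\Big\{\frac1{1600LD_j},\ \frac{2\ln T_K}{\mu K}\Big\},\qquad T_K\define\max\Big\{\exp(1),\ \frac{\mu^2NK(F_0+\varsigma_0^2/L)}{L\sigma^2}\Big\},
\end{equation}
with $T_K=\infty$ if $\sigma=0$. If the first entry is the minimum, the exponential term of Theorem~\ref{thm:pl} is the stated one. Otherwise that term is at most $L\sigma^2/(\mu^2NK)$. For the noise terms, use $\tau\le2\ln T_K/(\mu K)$ and $\Psi\lesssim M_j$.

The $K^{-2}$ term is dominated once $K\ge NM_jL/\mu$. The exponential term is dominated after $\widetilde\cO(D_jL/\mu)$ iterations, and $D_j\le NM_j$. \qed

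\section{Lower bound proof}\label{app:lower}
In this appendix, $\delta\le1/20$ and the tuning is convergent. It need not be admissible; Lemma~\ref{lem:PI} holds for every tuning. Put $\hat\tau\define\tau L$.

\subsection{Auxiliary results}
\begin{lemma}[Necessary conditions]\label{lem:nec}
A convergent tuning has the following properties.
\begin{enumerate}
\item[(a)] For each $i\ge2$, we have $p_i<4$, and either $p_i<5\eta\delta$ or $\eta<5\delta p_i$.
\item[(b)] $\hat\tau<5\eta\delta$.
\item[(c)] If $\gamma\Delta_\lambda\le1/2$, then $\hat\tau\le2p_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $\R^2$ with $\mathbb C$, write $\jj$ for the imaginary unit, and take $x^0=0$. The map $\mathcal C_l(x)=cx$ is $\delta$-contractive whenever $|1-c|^2\le1-\delta$. In each problem below, only one mode is nonzero. In that mode, \eqref{PI} takes the form
\begin{gather*}
s^k=-(a+\iota)\phi^k-\tilde y^k-g_0,\qquad\tilde y^{k+1}=\tilde y^k+\iota\phi^k,\\
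\phi^{k+1}-\phi^k=c(s^k+\eta\varepsilon^k),\qquad\varepsilon^{k+1}=\varepsilon^k+s^k-(\phi^{k+1}-\phi^k),
\end{gather*}
with zero initial values, constants $a,\iota\ge0$, and $g_0\ne0$. Taking transforms gives
\begin{equation}\label{transform}
\sum_k\phi^kz^{-k}=-\frac{cg_0z(\zeta+\eta)}{P_c},\qquad P_c\define(1-c)\zeta^3+c(\zeta+\eta)\big(\zeta^2+(a+\iota)\zeta+\iota\big).
\end{equation}
The numerator does not vanish in $|z|\ge1$, so every zero of $P_c$ there is a pole. On the other hand, suppose that the averages of the squared moduli of a sequence tend to zero. Its transform then converges for $|z|>1$ and is $o(1/(|z|-1))$ as $|z|\downarrow1$. Hence it has no pole in $|z|\ge1$.

\emph{Claim.} Suppose that $a>0$, $a_0\define1-a/2-\iota/4>0$, and
\begin{equation}\label{unstable}
\frac{\iota+\eta a}{(a+\eta)^2}\ge\frac\delta{1-\delta}.
\end{equation}
Then, for some $c$ with $|1-c|^2\le1-\delta$, the polynomial $P_c$ has a zero $z\ne1$ on the unit circle.

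To see this, note that such points $z$ are parametrized by $1/\zeta=-\frac12+\jj t$ with $t\in\R$. With $\eta_0\define1-\eta/2$,
\[
P_c/\zeta^3=1-c+c\Lambda,\qquad\Lambda=(\eta_0+\jj\eta t)(a_0-\iota t^2+\jj at).
\]
Choose $t^2=a_0/(\iota+\eta a/\eta_0)$. Then $\Lambda=\jj\omega$ with $\omega=t(\eta_0a+\eta(a_0-\iota t^2))$. Since $0\le a_0-\iota t^2\le1$, we get
\[
\omega^2\le\frac{(a+\eta)^2}{\iota+\eta a}\le\frac{1-\delta}\delta .
\]
The choice $c=1/(1-\jj\omega)$ makes $P_c$ vanish, and $|1-c|^2=\omega^2/(1+\omega^2)\le1-\delta$. This proves the claim.

When~\eqref{unstable} fails, the number $p=a+\iota$ satisfies
\begin{equation}\label{dich}
\min\Big\{\frac p\eta,\frac\eta p\Big\}\le\frac{4\eta p}{(p+\eta)^2}\le\frac{4(\iota+\eta a)}{(a+\eta)^2}<5\delta .
\end{equation}

(a) Take $f_l(x)=Q_{li}\Re x$, so that $f=0$. Only mode $i$ is excited, with $a=(1-b)p_i$, $\iota=bp_i$ and $g_0=\tau$. By~\eqref{conv}, no contractive $c$ gives $P_c$ a zero in $|z|\ge1$. For $c=1$, the quadratic factor of $P_c$ must therefore be positive at $z=-1$, where it equals $4a_0$. Hence $a_0>0$ and $p_i<4$. By the claim, \eqref{unstable} fails, and~\eqref{dich} gives the dichotomy.

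(b) Let $a=\min\{\hat\tau,\eta\}$ and $f_l(x)=\frac a{2\tau}|x+1|^2$. All agents coincide and follow the recursion with $\iota=0$ and $g_0=a$, and $a_0\ge1/2$. By~\eqref{conv}, the transform of $\phi^k+1$ has no pole on the unit circle. Thus~\eqref{transform} has no pole there other than $z=1$. The claim and~\eqref{dich} give $a<5\eta\delta<\eta$, so $\hat\tau=a<5\eta\delta$.

(c) Suppose that $\gamma\Delta_\lambda\le1/2$ and $\hat\tau>2p_2$. Then $\ell\define(1-b)p_2/(\tau(1-\gamma\Delta_\lambda))\le L$. Work in $\R$ with $c=1$, and first take $f_l(x)=-\frac\ell2x^2+Q_{l2}x$. Only mode $2$ is excited, with $a=0$, $\iota=bp_2\in(0,4)$ and $g_0=\tau$. The transform is $-\tau z/(z^2-(2-\iota)z+1)$, which has two simple poles on the unit circle. Hence~\eqref{conv} fails, while all $|x_l^k|$ stay below some number $R$. Now add $\ell\max\{|x|-R,0\}^2$ to every $f_l$. The trajectory is unchanged and Assumption~\ref{as:L} holds. This contradicts convergence.
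\end{proof}

\begin{lemma}[Accumulation of noise]\label{lem:noise}
Let $a\in\R$ and $0\le\iota\le2$. Let $\nu^k$ be independent centered scalars with variance $\sigma^2$, and consider
\[
\phi^{k+1}=(1-a-\iota)\phi^k-\tilde y^k-\tau\nu^k,\qquad\tilde y^{k+1}=\tilde y^k+\iota\phi^k,\qquad\phi^0=\tilde y^0=0 .
\]
For integers $k\ge m\ge1$, we have $\Ex(\phi^k)^2\ge\tau^2\sigma^2m/(4(1+2|a|m)^2)$.
\end{lemma}
\begin{proof}
Write $\phi^k=-\tau\sum_{l<k}H_l\nu^{k-1-l}$, so that $\Ex(\phi^k)^2\ge\tau^2\sigma^2\sum_{l<m}H_l^2$. For $a=0$, the coefficients are
\[
H_l^0=\frac{\cos((l+\frac12)\vartheta)}{\cos(\vartheta/2)},\qquad\text{where }2-2\cos\vartheta=\iota,\quad0\le\vartheta\le\pi/2 .
\]
Thus $|H_l^0|\le2$. We also have $\sum_{l<m}(H_l^0)^2\ge m/4$. This is clear for $\vartheta=0$. For $\vartheta>0$, the sum is at least $\frac m2+\frac{\sin2m\vartheta}{4\sin\vartheta}$. Here either $2m\vartheta\le\pi$, or $\sin\vartheta\ge2\vartheta/\pi>1/m$, and the bound follows in both cases.

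Variation of constants gives $H_l^0=H_l+a\sum_{t<l}H_{l-1-t}^0H_t$. By Young's convolution inequality, $\sqrt m/2\le(1+2|a|m)(\sum_{l<m}H_l^2)^{1/2}$.
\end{proof}

The next construction uses gradient noise in some coordinates to pay for a large compression error in another coordinate.

\begin{lemma}[A hard compressor]\label{lem:hard}
If $\hat\tau\le5\eta\delta$ and $\hat\tau K\ge7$, then some problem in the class of Theorem~\ref{thm:lower} has
\[
\min\{\Gc,\Gl\}\gtrsim\frac{\hat\tau^2\sigma^2}{\eta^2\delta}.
\]
\end{lemma}
\begin{proof}
Let $n'=(NK)^2$ and write $x=(x',x'',x''')\in\R^{n'}\times\R\times\R$. Take $x^0=0$ and $f_l(x)=\frac L2(x'')^2$ for every agent. The gradient noise is $\pm\sigma$ times a coordinate vector of the first block, with independent uniform sign and index. Let $\Omega$ be the event that the $NK$ indices drawn before time $K$ are distinct. A union bound gives $\Pr(\Omega)\ge1/2$.

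Put $\Theta\define\tau\sigma/(12\eta\sqrt\delta)$ and $\varphi_k\define\Theta\sin(\hat\tau k)$. We define a map $\mathcal T$ that uses the last coordinate as a clock. If $u'''=-\eta\Theta k/K$ for an integer $k\ge0$, let
\[
\mathcal T(u)=(u',\ \varphi_{k+1}-\varphi_k,\ \Theta/K),
\]
provided that this vector is within distance $\sqrt{1-\delta}\,\|u\|$ of $u$. In all other cases, let $\mathcal T(u)=u$. By construction, $\mathcal C_l(x)\define\mathcal T(\beta x)/\beta$ is deterministic and $\delta$-contractive. With this compressor, $\phi_l^{k+1}-\phi_l^k=\mathcal T(u_l^k)$.

We claim that on $\Omega$ every agent has $\phi''=\varphi_k$ and $\phi'''=\Theta k/K$ at each time $k\le K$. Suppose this holds up to time $k<K$. The agents have agreed in the last two coordinates so far, so $\mathbf A\bphi$ and $\tilde{\mathbf y}$ vanish there. By~\eqref{PI}, at time $k$ each agent has $\phi'''+\varepsilon'''=0$ and
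\begin{equation}\label{vhard}
\phi''+\varepsilon''=(v^k)''=-\hat\tau\sum_{t<k}\varphi_t=-\hat\tau\Theta\,\frac{\cos(\hat\tau/2)-\cos((k-\frac12)\hat\tau)}{2\sin(\hat\tau/2)}.
\end{equation}
Thus $u'''=-\eta\Theta k/K$ and $u''=-\hat\tau\varphi_k+\eta((v^k)''-\varphi_k)$. Since $\hat\tau\le\eta/4$, we have $|(v^k)''|\le2.1\Theta$. The vectors $\tilde u=(u'',u''')$ and $\tilde q=(\varphi_{k+1}-\varphi_k,\Theta/K)$ therefore satisfy
\[
\|\tilde u\|\le5\eta\Theta,\qquad\|\tilde q\|\le2\hat\tau\Theta\le10\eta\delta\Theta .
\]
The map $\mathcal T$ leaves the first block unchanged, and on $\Omega$ the current noise lies in a coordinate not used before. Hence $\|u'\|\ge\tau\sigma$, and
\[
\|\tilde u-\tilde q\|^2-(1-\delta)\|\tilde u\|^2\le\delta\|\tilde u\|^2+2\|\tilde u\|\|\tilde q\|+\|\tilde q\|^2\le130\eta^2\delta\Theta^2=\tfrac{130}{144}\tau^2\sigma^2\le(1-\delta)\|u'\|^2 .
\]
So the first branch of $\mathcal T$ applies, which completes the induction.

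Since $\hat\tau\le1/4$ and $\hat\tau K\ge7$, at least $K/32$ of the times $k<K$ have $\hat\tau k\in[\pi/2,3\pi/4]$ modulo $2\pi$. At these times, on $\Omega$, both $(x_l^k)''=\varphi_k$ and~\eqref{vhard} have modulus at least $\Theta/2$. Both error measures are therefore at least $L^2\Theta^2/256$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Choice of $j$.} By Lemma~\ref{lem:nec}(a), one of three cases occurs.
\begin{enumerate}
\item All $i\ge2$ satisfy $p_i<5\eta\delta$. Set $j=N$ and $\varpi=\delta$. This is the only possible case if $\eta\ge20\delta$.
\item For some $2\le j<N$, we have $p_j<5\eta\delta$ and $\eta<5\delta p_{j+1}$. Then $j\in\mathcal J(1/25)$ and $\eta<20\delta/\kappa_{j+1}$. Set $\varpi=1$.
\item We have $\eta<5\delta p_2$, and so $\eta<20\delta/\kappa_2\le1/\kappa_2$. Set $j=N$.
\end{enumerate}
In Cases 1 and 2, $p_i\le5\varpi/\kappa_i$ for all $i\ge2$, and $D_j=\kappa_2/\varpi$. In all three cases,
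\begin{equation}\label{taubound}
\hat\tau\le20/D_j .
\end{equation}
In Case 3, this follows from Lemma~\ref{lem:nec}(b). In the other cases, it follows from Lemma~\ref{lem:nec}(c) if $\gamma\Delta_\lambda\le1/2$. If instead $\gamma\Delta_\lambda>1/2$, then $\kappa_2<4$ and Lemma~\ref{lem:nec}(b) applies again.

\paragraph{A long slope.} Let $B^2=\min\{LF_0,F_0/(2\tau K)\}$ with $B>0$. Let every $f_l$ equal $\frac L2x^2$ for $|x|\le B/L$ and $B|x|-B^2/(2L)$ elsewhere. Choose $x^0>0$ with $f(x^0)=F_0$. Without noise or compression, CED-EF is gradient descent with stepsize $\tau$. It stays on the linear part for $K$ steps, because $F_0-K\tau B^2\ge F_0/2\ge B^2/(2L)$. Hence $\Gc=\Gl=B^2$.

If $\hat\tau K<7$, then $B^2\ge LF_0/14$ and the theorem holds. From now on assume $\hat\tau K\ge7$. The suprema of both measures are then
\begin{equation}\label{A1}
\gtrsim A_1\define LF_0/(\hat\tau K).
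\end{equation}

\paragraph{A noisy quadratic.} Take $f_l(x)=\frac L2x^2$ on $\R$, $x^0=0$, independent noise $\pm\sigma$, and no compression. Mode $i\ge1$ follows the recursion of Lemma~\ref{lem:noise} with
\[
\iota_i=bp_i,\qquad a_i=(1-b)p_i+\hat\tau(1-\gamma(1-\lambda_i)).
\]
Moreover, $x_{[i]}^k=(1-\gamma(1-\lambda_i))\phi_{[i]}^k$ and
\[
\Gc=\frac{L^2}{NK}\sum_{k<K}\Ex(x_{[1]}^k)^2,\qquad\Gl=\frac{L^2}{NK}\sum_{k<K}\sum_{i=1}^N\Ex(x_{[i]}^k)^2 .
\]
For $i=1$, apply Lemma~\ref{lem:noise} with $m=\lceil1/\hat\tau\rceil\le2/\hat\tau\le K/2$. This shows that both measures are
\begin{equation}\label{A2}
\gtrsim A_2\define\hat\tau\sigma^2/N .
\end{equation}
In Cases 1 and 2, consider also a mode with $\kappa_i\ge20$. It has $1-\lambda_i\le1/10$ and $\iota_i\le1/4$, and~\eqref{taubound} gives $|a_i|\le25\varpi/\kappa_i$. Take $m=\lceil\kappa_i/(20\varpi)\rceil$, so that $m\le\kappa_i/(10\varpi)\le2/\hat\tau\le K/2$. Lemma~\ref{lem:noise} gives $\Ex(x_{[i]}^k)^2\gtrsim\tau^2\sigma^2\kappa_i/\varpi$ for $k\ge K/2$. Summing over these modes,
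\begin{equation}\label{network}
\Gl\gtrsim\hat\tau^2\sigma^2\max\{\bar\kappa-20,0\}/\varpi .
\end{equation}

\paragraph{Combining the bounds.} Lemmas~\ref{lem:nec}(b) and~\ref{lem:hard} show that both suprema are $\gtrsim\hat\tau^2\sigma^2/(\eta^2\delta)$. The factor $1/(\eta^2\delta)$ is always at least $1/\delta$. In Case 2 it is also at least $\kappa_{j+1}^2/(400\delta^3)$, and in Case 3 it is at least $\bar\kappa/\delta$. Together with~\eqref{network} in Cases 1 and 2, this gives in all three cases
\[
\sup\,\Gl\gtrsim A_3\define\hat\tau^2\sigma^2M_j .
\]
The supremum is therefore $\gtrsim(A_1A_2)^{1/2}+A_1^{2/3}A_3^{1/3}+A_1$. The first two terms are the first two terms of $\mathcal B_j(K)$, and $A_1\ge D_jLF_0/(20K)$ by~\eqref{taubound}. For $\Gc$, the same argument applies with $A_3=\hat\tau^2\sigma^2/\delta$. \qed

\end{document}
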